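# Order-Optimal Worst-Case Data Length for Observer Design in Descriptor Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven observers for descriptor systems are computed from a recorded input/state/output trajectory. This paper determines, up to absolute constants, how long the record must be. We consider noise-free data and deterministic experiments that may use feedback. The worst case is taken over C-controllable, detectable and dual normalizable systems with $n$ states, $m$ inputs, known nilpotency index $s\ge1$ and at least one slow state. The shortest data length is of order
$$m+n+n\ln\Lambda,\qquad \Lambda=\max\{1,\ s\min(m,n)/n\},$$
for every such division of the state into slow and fast parts. The upper bound comes from an explicit input rule, and the lower bound holds for arbitrary estimators. When $m$ and $s$ are proportional to $n$, the quadratic requirement of existing designs drops to order $n\ln n$, and the length $n+m$ available for non-singular systems is unattainable for large $n$.

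## 1. Introduction

State estimation from data replaces the model in an observer design by a recorded trajectory. The record must contain the state, which is usually accessible only during a calibration phase. Its length is therefore a central cost of the method.

Data-driven observers for non-singular systems were developed in [2,3] on the basis of the fundamental lemma [4]. Zhang, Wang, Huang, Sun and Fernando [1] extended them to descriptor systems. For a system with $n_1$ slow states, $m$ inputs and nilpotency index $s$, their Assumption 2 requires a data length
$$T\ge n_1+m(s+1).\tag{1}$$
They secure the assumption by an input that is persistently exciting of order $n_1+s+1$, which takes $T\ge n_1+m(n_1+s+1)$. Comparing this order with $n+1$, they conclude that singularity generally reduces the data requirement. A related observation appears in [5].

Persistent excitation is necessary for inputs that are fixed in advance and must identify every controllable system [6], but feedback shortens experiments. Van Waarde [7] showed that $n+m$ input/state samples suffice for a controllable non-singular system. Extensions to input/output data and to uncontrollable systems are given in [8,9]. Applied to the slow subsystem, the method of [7, Theorem 2] attains (1). We know of no shorter published guarantee for descriptor systems.

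These results leave a gap. The vectors $(x(k),x(k+1),u(k))$ span at most $n+m$ dimensions, whereas (1) can be quadratic in $n+m$. On the other hand, $x(k)$ is not determined until $u(k+s-1)$ has been chosen, so feedback always acts late. This paper closes the gap up to constants, in the noise-free, deterministic, worst-case setting of Section 2. The contributions are threefold:

1. We give an input rule that yields an observer of the form used in [1] from at most $m+10n+4n\ln\Lambda$ samples.
2. We prove a lower bound of the same order, for all admissible slow and fast dimensions with $n_1\ge1$. It holds even if all state coordinates but one are outputs. As a complement, (1) is shown to be exactly optimal when $n_1>ms$.
3. We obtain the same order for non-singular systems whose measurements arrive $s\le n$ steps late.

Thus, when optimal experiments are compared in place of excitation orders, the comparison in [1] is reversed. In this setting descriptor systems never need fewer than $n+m$ samples, and they can need an unbounded multiple of that number.

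Section 2 gives preliminaries. Section 3 presents the input rule and Section 4 the lower bounds. Section 5 treats delayed measurements, and Section 6 contains examples.

*Notations:* $\mathbb Z_0$ denotes the non-negative integers, and $rk$, $Im$, $Ker$ denote rank, image and kernel. Vertical stacking is written $\mathbf{col}\{\cdot\}$. The forward shift is $\sigma$, and $\Pi_e$ is the space of real polynomials in $t$ of degree less than $e$. We set $\deg 0=-\infty$. A signal is persistently exciting of order $L$ if its Hankel matrix of depth $L$ has full row rank.

## 2. Preliminaries and problem formulation

Consider the regular descriptor system
$$Ex(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k),\qquad k\in\mathbb Z_0,\tag{2}$$
with $x(k)\in\mathbb R^n$ and $u(k)\in\mathbb R^m$. In suitable coordinates $x=P_1z_1+P_2z_2$, its trajectories are given by [10]
$$z_1(k+1)=A_1z_1(k)+B_1u(k),\qquad z_2=F(\sigma)u,\qquad F(\lambda)=-\sum_{i=0}^{s-1}\lambda^iR^iB_2.\tag{3}$$
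Here $z_1\in\mathbb R^{n_1}$ is the slow state, $z_2\in\mathbb R^{n_2}$ is the fast state, and $R^s=0\ne R^{s-1}$.

The system is *R-controllable* if $(A_1,B_1)$ is controllable, and *C-controllable* if $(R,B_2)$ is controllable as well. The latter property is equivalent to $rk[E,B]=rk[\lambda E-A,B]=n$ for all $\lambda\in\mathbb C$ [10].

**Assumption 1.** The system is dual normalizable and detectable, that is, $rk\,\mathbf{col}\{E,C\}=n$ and $rk\,\mathbf{col}\{\lambda E-A,C\}=n$ for all $|\lambda|\ge1$.

As in [1], data of length $T$ consist of $u(0),\dots,u(T+s-1)$ and the samples $x(k),y(k)$ for $0\le k\le T$. The matrices $U_p,X_p,Y_p$ collect the times $0,\dots,T-1$, and $X_f,Y_f$ collect the times $1,\dots,T$.

**Definition 1.** An *input rule* fixes $u(0),\dots,u(s-1)$ and chooses each $u(k+s)$ as a deterministic function of the samples up to time $k$. A *design of length $T$* consists of an input rule and a map from the resulting data to an estimator. An estimator is any map $(u,y)\mapsto\hat x$. It is *valid* if $\hat x(k)-x(k)\to0$ along every trajectory of (2).

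The timing is that of (3): each sample becomes available as soon as the inputs determine $x(k)$.

**Definition 2.** Call $(n_1,n_2,m,s)$ *admissible* if $n_1\ge1$ and $1\le s\le n_2\le ms$. Let $T^*$ be the least length of a design that returns a valid estimator for every C-controllable system with these parameters that satisfies Assumption 1, and for every initial slow state.

The inequalities $s\le n_2\le ms$ say exactly that a controllable fast subsystem exists. One example is a sum of at most $m$ shift chains, the longest of length $s$.

We call $w(k)=\mathbf{col}\{x(k),x(k+1),u(k)\}$ a *window* and put $W_T=[w(0),\dots,w(T-1)]$. The data are *complete* if $Im(W_T)$ contains every window of every trajectory.

**Lemma 1 (Observers from complete data).** *Under Assumption 1, for complete data the equation*
$$X_f=[\Sigma_{X_p},\Sigma_{U_p},\Sigma_{Y_p},\Sigma_{Y_f}]\,\mathbf{col}\{X_p,U_p,Y_p,Y_f\}$$
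*has a solution with $\Sigma_{X_p}$ Schur stable. Every such solution gives a valid observer*
$$\hat x(k+1)=\Sigma_{X_p}\hat x(k)+\Sigma_{U_p}u(k)+\Sigma_{Y_p}y(k)+\Sigma_{Y_f}y(k+1).\tag{4}$$

**Proof.** This is the design of [1, Theorem 1], which needs only completeness. Choose $N$ with $E+NC$ invertible, and let $S=(E+NC)^{-1}$. Then $x(k+1)=SAx(k)+SBu(k)+SNy(k+1)$. Since $\lambda I-SA=S(\lambda E-A+\lambda NC)$, the pair $(SA,C)$ is detectable. If $SA-LC$ is Schur stable, then $[SA-LC,SB,L,SN]$ is a solution. By completeness, any solution holds on all windows, so the error of (4) obeys $e(k+1)=\Sigma_{X_p}e(k)$. ∎

The *symbol* of a row $\eta=[a,b,c]$ is $h_\eta(\lambda)=(a+\lambda b)(\lambda E-A)^{-1}B+c$. Put $\bar a=aP_1+bP_1A_1$ and $h^+=bP_1B_1+(a+\lambda b)P_2F+c$. By (3),
$$h_\eta=\bar a(\lambda I-A_1)^{-1}B_1+h^+,\qquad \eta w(k)=\bar az_1(k)+(h^+(\sigma)u)(k).\tag{5}$$
Hence, for an R-controllable system, $\eta$ annihilates all windows if and only if $h_\eta=0$.

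We use three standard facts on polynomial matrices [11,12].

- **(F1)** A subspace of $\mathbb R(\lambda)^{1\times m}$ has a *minimal basis*. Its polynomial rows $H_l$ have independent leading coefficients, and every polynomial row $p$ of the subspace equals $\sum q_lH_l$ with polynomials $q_l$ satisfying $\deg q_l+\deg H_l\le\deg p$.
- **(F2)** The left kernel of a matrix pencil with $n$ columns has a polynomial basis whose degrees sum to at most $n$.
- **(F3)** Unimodular column operations bring a polynomial matrix of full column rank to a form $G$, with columns $G_l$, such that $\deg(Gv)=\max_l(\deg G_l+\deg v_l)$ for all polynomial $v$.

## 3. Data-driven observer design from short experiments

In this section the system is R-controllable. Let $\mathcal P_T\subseteq\mathbb R(\lambda)^{1\times m}$ be the rational span of the symbols of all rows $\eta$ with $\eta W_T=0$. These spaces decrease with $T$. By (5), the data are complete once $\mathcal P_T=0$.

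**Lemma 2 (Recurrences of the input).** *The space $\mathcal P_T$ is computable from the data. It has a polynomial basis $\{p_i\}$, with integers $\delta_i\ge\deg p_i$, such that $\sum\delta_i\le n$ and $(p_i(\sigma)u)(k)=0$ for $0\le k\le T-1-\delta_i$.*

**Proof.** Let the rows of $\Omega=[\Omega_1,\Omega_2,\Omega_3]$ be a basis of the left kernel of $W_T$, and put $\Phi=\Omega_1+\lambda\Omega_2$. We claim that
$$\mathcal P_T=\{\ell\Omega_3:\ \ell\text{ is a rational row with }\ell\Phi=0\}.$$
By definition, $\mathcal P_T$ is the row space of $\Gamma=\Phi(\lambda E-A)^{-1}B+\Omega_3$, which gives one inclusion. For the other, write $[A,-E,B]=V\Omega$. Given a rational row $f$, the row $\ell=f+f\Phi(\lambda E-A)^{-1}V$ satisfies $\ell\Phi=0$ and $\ell\Omega_3=f\Gamma$.

Take a basis $\{\ell_i\}$ of the left kernel of $\Phi$ as in (F2). Select a basis of $\mathcal P_T$ among the rows $p_i=\ell_i\Omega_3$, and let $\delta_i=\deg\ell_i$. Applying $\ell_i(\sigma)$ to the identities $\Omega w(k)=0$, $0\le k<T$, gives the recurrences. ∎

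The rule excites only the directions that remain in $\mathcal P_T$.

**Lemma 3 (Intermediate stage).** *Let $\kappa=\dim\mathcal P_T\ge1$ and $L\ge1$. The experiment can be continued so that $\dim\mathcal P_{T'}\le n/L$ at $T'=T+s+(\kappa+1)L-1$.*

**Proof.** Let $H_1,\dots,H_\kappa$ be a minimal basis of $\mathcal P_T$, with degrees $\epsilon_l$. Define $v_l(k)=(H_l(\sigma)u)(k-\epsilon_l)$, taking $u=0$ at negative times. The signal $v(k)$ depends on the inputs up to time $k$, and its coefficient matrix at $u(k)$ has full row rank.

We can therefore assign $v$ freely on the $(\kappa+1)L-1$ times $T+s,\dots,T'-1$. Put the $l$-th unit vector at the $lL$-th of these times, for $l=1,\dots,\kappa$, and zero elsewhere. This signal is persistently exciting of order $L$. Set the next $s$ inputs to zero.

Let $(p_i,\delta_i)$ be given by Lemma 2 at time $T'$, and suppose that $\delta_i<L$. Since $p_i\in\mathcal P_T$, (F1) gives $p_i=\sum q_lH_l$ with $\deg(\lambda^{\epsilon_l}q_l)<L$. Then $\sum_l\sigma^{\epsilon_l}q_l(\sigma)v_l$ vanishes at the times $T+s,\dots,T'-L$, contradicting persistent excitation. So every $\delta_i$ is at least $L$, while $\sum\delta_i\le n$. ∎

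The last stage applies the rank-increasing idea of [7,9] to a few selected input channels.

**Lemma 4 (Final stage).** *If $\kappa=\dim\mathcal P_T\ge1$, the experiment can be continued so that the data are complete at a length of at most $T+s+n_1+\kappa(s+1)$.*

**Proof.** Let $H$ be a basis matrix of $\mathcal P_T$. Choose $\kappa$ columns of $I_m$, forming a matrix $J$, such that $\det(HJ)\not\equiv0$. From time $k_0=T+s$ on, use $u=Jv$, with the first $s$ values of $v$ equal to zero.

For $k\ge k_0$, after reading $x(k)$, choose $v(k+s)$ so that $\mathbf{col}\{x(k),v(k),\dots,v(k+s)\}$ lies outside the span of its predecessors in this stage. Stop at the first time $k_1$ at which this is impossible. By (3), these vectors are the images of
$$\zeta(k)=\mathbf{col}\{z_1(k),v(k),\dots,v(k+s)\}$$
under a fixed injective linear map. Hence $k_1\le k_0+n_1+\kappa(s+1)$.

Write $\zeta(k+1)=\bar A\zeta(k)+\bar Bv(k+s+1)$, and let $Z$ be the span of $\zeta(k_0),\dots,\zeta(k_1-1)$. The stopping condition says that $\bar A\zeta(k_1-1)+Im(\bar B)\subseteq Z$. Thus $Z$ contains $Im(\bar B)$ and is $\bar A$-invariant. It therefore contains the reachable subspace $\mathcal V\times\mathbb R^{\kappa(s+1)}$, where $\mathcal V$ is the reachable subspace of $(A_1,B_1J)$.

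By (5), $\eta W_{k_1}=0$ now implies $\bar a\mathcal V=0$ and $h^+J=0$, so $h_\eta J=0$. Since $h_\eta\in\mathcal P_T$ and $HJ$ is invertible, $h_\eta=0$. ∎

**Theorem 1 (Short experiments).** *There is an input rule, depending only on $n,m,s$, that gives complete data for every R-controllable system and every initial slow state at a length*
$$T\le m+10n+(3n+s)\log_3\Lambda.$$
*Under Assumption 1, these data yield a valid observer (4).*

**Proof.** Let $L_i=3^i\lceil n/m\rceil$, and let $r\ge0$ be least with $3L_r>s$. Apply Lemma 3 with $L=L_0,\dots,L_r$ and then Lemma 4, stopping earlier if $\mathcal P_T=0$.

Stage $0$ takes at most $s+(m+1)L_0\le m+3n$ steps. Stage $i\ge1$ starts with $\kappa\le n/L_{i-1}$ and takes at most $3n+s+L_i$ steps. If $r\ge1$, then $L_r\le s$, so $r\le\log_3\Lambda$ and $L_1+\dots+L_r\le3n/2$. The final stage takes at most $s+n_1+(n/L_r)(s+1)\le5n$ steps. Adding these bounds and applying Lemma 1 completes the proof. ∎

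## 4. Lower bounds on the data length

We fix an input rule and report samples to it one at a time. The system that produces these samples is constructed afterwards. The conversion of an input recurrence into a controllable system with deficient data follows the idea of [6, Lemma 5]. There the whole input is known in advance, whereas here $x(k)$ must be reported knowing only $u(0),\dots,u(k+s-1)$.

A *core of defect $q\ge1$* is a C-controllable state equation of the form (2) with parameters $(n_1-q,n_2,m,s)$. To *run the rule on a core*, we report the core state followed by $q$ zeros as $x(k)$, and the first $n-1$ entries of $x(k)$ as $y(k)$.

**Lemma 5 (Indistinguishable systems).** *Suppose that a rule is run on a core of defect $q$, and that a row $\eta$ with nonzero symbol annihilates the first $K$ windows of the core. Then no design of length at most $K+q$ with this rule meets Definition 2.*

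**Proof.** Append the scalar states
$$\psi_1(k+1)=\theta_1\psi_1(k)+\eta w(k),\qquad \psi_i(k+1)=\theta_i\psi_i(k)+\psi_{i-1}(k)\quad(2\le i\le q),$$
with zero initial values. Choose distinct $\theta_i\in(0,1)$ outside the finite spectrum of the core, with $h_\eta(\theta_i)\ne0$. Let $y$ consist of all coordinates except $\psi_q$.

For $\eta=[a,b,c]$ and core matrices $E,A,B$, appending $\psi_1$ gives the pencil and input matrix
$$\begin{bmatrix}\lambda E-A&0\\-(a+\lambda b)&\lambda-\theta_1\end{bmatrix},\qquad\begin{bmatrix}B\\c\end{bmatrix}.$$
The degree of the determinant increases by one, and the inverse of the pencil still grows like $\lambda^{s-1}$. So one slow state is added, while $n_2$ and $s$ are unchanged. The rank tests for C-controllability hold by triangularity, except at $\lambda=\theta_1$. There the Schur complement is $h_\eta(\theta_1)\ne0$.

The same argument applies to each further state. The last column of the final pencil is $\lambda-\theta_q$ times a unit vector, so Assumption 1 holds.

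Under the rule, the enlarged system reproduces the reported samples up to time $K$, and $\psi_q(k)=0$ for $k<K+q$. Its data of length $K+q$ are therefore independent of $\theta_q$, so two different values of $\theta_q$ receive the same estimator.

Take $\lambda_0>1$ outside the spectrum and $v$ with $h_\eta(\lambda_0)v\ne0$. Both systems have an exponential trajectory with input $\lambda_0^kv$. These trajectories have the same output, but their last coordinates differ by a nonzero multiple of $\lambda_0^k$. No estimator is valid for both. ∎

To apply Lemma 5, we maintain recurrences satisfied by the input so far. When $d$ new inputs arrive, we combine the recurrences into fewer and longer ones. The next three lemmas bound the cost of this step for arbitrary inputs.

A *profile* is a vector $\delta\in\mathbb Z_0^j$. Put $|\delta|=\sum\delta_i$ and $M_\delta(e)=\sum_{\delta_i\le e}\delta_i$. Define the spaces of columns and rows
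$$\mathcal X_\delta^\alpha=\{x\in\mathbb R[t]^{j}:\deg x_i\le\delta_i-\alpha\},\qquad \mathcal R_\delta^e=\{c\in\mathbb R[t]^{1\times j}:\deg c_i\le e-\delta_i\}.$$
The space $\mathcal X_\delta:=\mathcal X_\delta^1$ has dimension $|\delta|$, and $\mathcal R_\delta^e\mathcal X_\delta^\alpha\subseteq\Pi_{e-\alpha+1}$.

Fix $d\ge1$ and $\rho\in\mathbb R[t]^j$. Let
$$\mathcal A^e=\{c\in\mathcal R_\delta^e:c\rho\equiv0\bmod t^d\},\qquad\gamma(e)=\dim\{c\rho\bmod t^d:c\in\mathcal R_\delta^e\}.$$
The rows in $\mathcal A^e$ are Hermite–Padé approximants of $\rho$ (cf. [13]). The increments $\pi(e)=\gamma(e)-\gamma(e-1)$ are non-negative and sum to at most $d$. A *full row of level $e\ge1$* is a row $c\in\mathcal A^e$ with $c\mathcal X_\delta=\Pi_e$.

**Lemma 6 (Absence of full rows).** *If $(\delta,\rho)$ has no full row of level $e$, then*
$$M_\delta(e)\le e\,\pi(e)+\gamma(e-1)-\gamma(\lfloor e/2\rfloor)+3e.$$

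**Proof.** Choose $c\in\mathcal A^e$ with $\dim c\mathcal X_\delta$ maximal, and let $\mathcal K^\alpha=Ker(c)\cap\mathcal X_\delta^\alpha$. The perturbation argument of Flanders [14] gives
$$\mathcal A^e\mathcal K^1\subseteq c\mathcal X_\delta\ne\Pi_e.\tag{6}$$
Indeed, if $c'\in\mathcal A^e$, $x\in\mathcal K^1$ and $c'x\notin c\mathcal X_\delta$, then $c+\varepsilon c'$ has larger rank for small $\varepsilon\ne0$.

Put $e'=\lfloor e/2\rfloor$, $\chi(\alpha)=\#\{i:\delta_i\ge\alpha\}$ and $b(\alpha)=\dim\mathcal K^\alpha-\dim\mathcal K^{\alpha+1}$. We first show that
$$b(\alpha)\le\chi(g+1)+\pi(g)+1\quad\text{for }1\le\alpha\le g\le\min(e,\alpha+e').\tag{7}$$
Let $a(g)=\dim\mathcal A^g-\dim\mathcal A^{g-1}=j-\chi(g+1)-\pi(g)$. Complexify $\mathcal K^\alpha$ and $\mathcal A^g$, and evaluate their elements at $\tau\in\mathbb C\cup\{\infty\}$. Evaluation at $\infty$ takes the coefficient of the highest permitted degree in each entry.

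On $\mathcal K^\alpha$, evaluation has kernel $(t-\tau)\mathcal K^{\alpha+1}$, or $\mathcal K^{\alpha+1}$ if $\tau=\infty$. Its image thus has dimension $b(\alpha)$. Likewise, the image of $\mathcal A^g$ has dimension $a(g)$ if $\tau\ne0$. At $\tau=0$ the dimension is at least $a(g)-1$, because division by $t$ loses only one of the $d$ congruence conditions.

If (7) fails, then $a(g)+b(\alpha)\ge j+2$, so the two images never annihilate each other. Let $r=g-\alpha$, and let $\mathcal L\subseteq\Pi_{r+1}$ be the span of $\mathcal A^g\mathcal K^\alpha$. Then $\mathcal L$ has no common zero and contains a polynomial $f_1$ of degree $r$. It therefore contains some $f_2$ coprime to $f_1$.

Since $2r\le e$, Bézout's identity with degree bounds gives $\Pi_{e-r}f_1+\Pi_{e-r}f_2=\Pi_e$. However, $\Pi_{e-g+1}\mathcal A^g\subseteq\mathcal A^e$ and $\Pi_\alpha\mathcal K^\alpha\subseteq\mathcal K^1$. Hence $\Pi_{e-r}\mathcal L$ lies in the span of $\mathcal A^e\mathcal K^1$. This contradicts (6) and proves (7).

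Now write $\bar\chi(\alpha)=\chi(\alpha)-\chi(e+1)$ and $\bar b(\alpha)=b(\alpha)-\chi(e+1)$. Since $\mathcal K^{e+1}=\mathcal X_\delta^{e+1}$ and $\dim c\mathcal X_\delta^\beta\le e-\beta+1$,
$$\sum_{\alpha=\beta}^e\bar\chi(\alpha)\le\sum_{\alpha=\beta}^e(\bar b(\alpha)+1),\qquad1\le\beta\le e+1.\tag{8}$$
Let $e''=e-e'-1\le e'$. For $e''<\alpha\le e$, inequality (7) with $g=e$ gives $\bar b(\alpha)\le\pi(e)+1$. For $\alpha\le e''$, use (7) with $g=\alpha+e'$ and then (8) with $\beta=e'+2$:
$$\sum_{\alpha=1}^{e''}\bar b(\alpha)\le\sum_{\alpha=e'+2}^e\bar\chi(\alpha)+\gamma(e-1)-\gamma(e')+e''\le e''(\pi(e)+3)+\gamma(e-1)-\gamma(e').$$
The left side of (8) at $\beta=1$ is $M_\delta(e)$. Thus $M_\delta(e)\le e\pi(e)+\gamma(e-1)-\gamma(e')+2e+2e''$, and $2e''\le e$. ∎

**Lemma 7 (Removal of a full row).** *Let $c$ be a full row of level $e$ for $(\delta,\rho)$. There exist a profile $\delta'\in\mathbb Z_0^{j-1}$, a polynomial vector $\rho'$ and a polynomial matrix $G$ such that:*

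1. *$G$ maps $\mathcal X_{\delta'}$ bijectively onto $Ker(c)\cap\mathcal X_\delta$, and $\rho\equiv G\rho'\bmod t^d$;*
2. *$|\delta'|=|\delta|-e$, and $\delta'$ has the same entries exceeding $e$ as $\delta$;*
3. *$\mathcal R_\delta^gG\subseteq\mathcal R_{\delta'}^g$ for all $g$, with equality for $g\ge e-1$.*

*Consequently, the function $\gamma'$ of $(\delta',\rho')$ satisfies $\gamma'(g)\ge\gamma(g)$, with equality for $g\ge e-1$.*

**Proof.** Let the columns of $G$ be a basis of the free module $Ker(c)$. Apply (F3) to $\mathrm{diag}(t^{\max\delta-\delta_i})G$, and let $\delta_l'$ be $\max\delta$ minus its $l$-th column degree. Then $G$ maps $\mathcal X_{\delta'}^\alpha$ bijectively onto $Ker(c)\cap\mathcal X_\delta^\alpha$ for every integer $\alpha$.

We have $c\mathcal X_\delta^1=\Pi_e$ and $c\mathcal X_\delta^0=\Pi_{e+1}$. Hence $\dim\mathcal X_{\delta'}^0-\dim\mathcal X_{\delta'}^1=j-1$, so all $\delta'_l\ge0$ and $|\delta'|=|\delta|-e$. For $\alpha>e$ we have $c\mathcal X_\delta^\alpha=0$, so $\dim\mathcal X_{\delta'}^\alpha=\dim\mathcal X_\delta^\alpha$. This proves item 2.

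Choose $x_0$ with $cx_0=1$. Then $\rho-(c\rho)x_0$ lies in $Ker(c)$ and equals some $G\rho'$. This proves item 1.

The inclusion in item 3 holds because column $l$ of $G$ lies in $\mathcal X_\delta^{\delta'_l}$. Let $g\ge e-1$. A row of $\mathcal R_\delta^g$ that annihilates $G$ is a rational multiple $fc$ with $f\Pi_e\subseteq\Pi_g$. These rows form the space $\Pi_{g-e+1}c$. Moreover,
$$\dim\mathcal R_\delta^g=j(g+1)-|\delta|+\dim\mathcal X_\delta^{g+2},$$
so item 2 gives $\dim\mathcal R_\delta^g-\dim\mathcal R_{\delta'}^g=g-e+1$. Equality in item 3 follows. ∎

For an integer $D\ge1$, define the potential
$$\Psi(\delta)=\sum_{e=1}^D\frac{M_\delta(e)}e.$$
An entry $1\le\delta_i\le D$ contributes at least $\delta_i\ln((D+1)/\delta_i)$ and at most $D$. The key point is that one step lowers $\Psi$ by an amount bounded independently of $|\delta|$.

**Lemma 8 (Reduction of recurrences).** *Let $\delta$ be a nonempty profile with entries in $[1,D]$, and let $\rho$ be arbitrary. There exist profiles $\epsilon$ and $\tilde\epsilon$, with entries in $[1,D]$ and $[1,3D]$ respectively, and polynomial matrices $N,\tilde N$ such that:*

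1. *row $l$ of $N$ lies in $\mathcal R_\delta^{\epsilon_l}$, and $N\rho\equiv0\bmod t^d$;*
2. *$x\mapsto(Nx,\tilde Nx)$ maps $\mathcal X_\delta$ bijectively onto $\mathcal X_\epsilon\times\mathcal X_{\tilde\epsilon}$;*
3. *$\Psi(\epsilon)\ge\Psi(\delta)-\Delta$, where $\Delta=(1+\ln2)d+4D$.*

**Proof.** For $e=1,\dots,D$ in turn, remove full rows of level $e$ by Lemma 7 until none exists. Let $\epsilon^0$ list the levels of the removed rows.

By item 2 of Lemma 7, the profile $\delta'$ left after stage $e$ satisfies $M_{\delta'}(e)=M_\delta(e)-M_{\epsilon^0}(e)$. Lemma 6 bounds this quantity. By the last assertion of Lemma 7, the bound remains valid with the functions $\gamma,\pi$ of the original pair. Therefore
$$\Psi(\delta)-\Psi(\epsilon^0)\le\sum_{e=1}^D\Big(\pi(e)+\frac1e\sum_{e/2<g<e}\pi(g)+3\Big)\le(1+\ln2)d+3D,$$
where we used $\sum_{g<e<2g}1/e\le\ln2$.

Undo the last removal and call its level $e_*$. If there was no removal, put $e_*=1$. The retained levels form $\epsilon$. Undoing one removal costs at most $D$, which proves item 3.

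The remaining profile $\delta'$ has entries at most $D$ and $|\delta'|\ge e_*$. Partition its indices into groups with sums in $[e_*,3D]$: close a group when its sum reaches $e_*$, and add any remainder to the last group. For a group with entries $k_1,k_2,\dots$ and sum $g$, take the row $(1,t^{k_1},t^{k_1+k_2},\dots)$ supported on the group. It lies in $\mathcal R_{\delta'}^g$ and maps that part of $\mathcal X_{\delta'}$ bijectively onto $\Pi_g$. The group sums form $\tilde\epsilon$.

Every retained row and every group row has a level at least as large as those of the preceding removals. By item 3 of Lemma 7, it lifts to a row of the same level for $\delta$. The lifts form $N$ and $\tilde N$, and item 1 of Lemma 7 gives $N\rho\equiv0$.

On the common kernel of the preceding rows of $N$, each further row of $N$ maps onto its target $\Pi_{\epsilon_l}$. On the kernel of $N$, the matrix $\tilde N$ maps onto $\mathcal X_{\tilde\epsilon}$. The map in item 2 is therefore surjective, and the dimensions agree. ∎

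**Theorem 2 (Lower bound).** *For admissible parameters, $T^*\ge n+m$. Moreover, let $D$ be an integer with $1\le D<s/3$, and put $d=s+1-3D$ and $\nu=\max\{n_1-1,\,n_2-s,\,3D\}$. Then*
$$T^*\ge\frac{d}{(1+\ln2)d+4D}\Big(\nu\ln\frac{D+1}{\lceil\nu/m\rceil}-\frac n3\Big)-2s.\tag{9}$$

**Proof.** Run a given rule on any core of defect one. The windows of its trajectories span a space of dimension $n-1+m$, since $z_1(k)$, $u(k)$ and $z_2(k+1)$ can be chosen freely. Some row annihilates the first $n+m-2$ recorded windows but not all windows. Its symbol is nonzero, so Lemma 5 gives $T^*\ge n+m$.

For (9), we may assume that the bracket is positive, so that $\lceil\nu/m\rceil\le D$. Split $\nu$ into $\min(m,\nu)$ nearly equal positive parts, forming a profile $\delta^0$. Then $\Psi(\delta^0)\ge\nu\ln((D+1)/\lceil\nu/m\rceil)$. Put
$$\bar r=\lfloor(\Psi(\delta^0)-n/3)/\Delta\rfloor,\qquad K=\bar rd-s.$$
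As $d\le s$, it suffices to prove $T^*\ge K$, and we may assume $K\ge0$. We construct a core of defect one to which Lemma 5 applies.

*The recurrences.* Let $\mathbf u_k=\sum_{l\ge0}u(k+l)t^l$. We define matrices $Q_r$ with $Q_r\mathbf u_0\equiv0\bmod t^{rd}$, whose $i$-th row has degree at most $\delta_i^r$. Start from $Q_0=[I,0]$. Given $Q_r$, apply Lemma 8 to $\delta^r$ and $\rho=t^{-rd}Q_r\mathbf u_0\bmod t^d$. This gives $N_r$, $\tilde N_r$ and $\delta^{r+1}=\epsilon$. Set $Q_{r+1}=N_rQ_r$.

The matrix $Q_r$ depends only on $u(0),\dots,u(rd-1)$. Surjectivity in Lemma 8 implies that each $N_r(0)$, and hence each $Q_r(0)$, has full row rank. For $r\le\bar r$ we have $\Psi(\delta^r)\ge n/3$, so $Q_r$ has at least $n/(3D)$ rows.

For $0\le k\le rd$, let $\xi_r(k)=-t^{-k}Q_r\sum_{l<k}u(l)t^l$. This is a polynomial vector in $\mathcal X_{\delta^r}$, and
$$t\,\xi_r(k+1)=\xi_r(k)-Q_ru(k)\quad(k<rd),\qquad \xi_{r+1}(k)=N_r\xi_r(k),\tag{10}$$
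$$Q_r\mathbf u_k\equiv\xi_r(k)\bmod t^{rd-k}.\tag{11}$$
The sample at time $k\le K$ is reported in *round* $r$, the least integer with $k\le rd-3D$. Then $r\le\bar r$ and $rd\le k+s$. So $Q_r$ depends only on inputs that the rule has already chosen.

*Case 1: $\nu=n_1-1$.* Let a fixed controllable fast subsystem supply $z_2$. We maintain a linear surjection $\Theta_r:\mathbb R^\nu\to\mathcal X_{\delta^r}$ such that $\Theta_rz_1(k)=\xi_r(k)$ at all reported times. Take $z_1(0)=0$, any bijection $\Theta_0$, and $\Theta_{r+1}=N_r\Theta_r$.

Call $k$ *dependent* if the pair $(z_1(k),u(k))$ is a linear combination of earlier pairs. In that case, let $z_1(k+1)$ be the same combination of their successors. By (10), this preserves the invariant. Otherwise, let $z_1(k+1)$ be any preimage of $\xi_r(k+1)$. The assignment $(z_1(k),u(k))\mapsto z_1(k+1)$, $k<K$, then defines a linear map on the span $V$ of these pairs.

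Evaluate the first row of the first identity in (10) at $t=0$. This gives $az_1(k)+cu(k)=0$ for all $k<K$, with $c\ne0$. Choose $v$ with $cv\ne0$, and a basis $f_1,\dots,f_l$ of a complement of the span of $z_1(0),\dots,z_1(K)$.

If $l\ge1$, the pairs $(0,v),(f_1,0),\dots,(f_{l-1},0)$ are independent modulo $V$, and we send them to $f_1,\dots,f_l$. Extend the map to a matrix $[A_1,B_1]$. All $z_1(k)$ and all $f_i$ are reachable from zero, so $(A_1,B_1)$ is controllable. The symbol $a(\lambda I-A_1)^{-1}B_1+c$ is nonzero, and Lemma 5 applies.

*Case 2: $\nu=n_2-s$ or $\nu=3D$.* Let a fixed controllable slow subsystem of order $n_1-1$ supply $z_1$. A *filter* is a row $f\in\mathbb R[\lambda]^{1\times m}$ of degree less than $s$. Its *record* is the list of values $(f(\sigma)u)(k)$ at the times reported so far. We maintain a real space $\mathcal F$ of filters with $\dim\mathcal F\le n_2$. We also maintain an $n_2\times m$ matrix $F$ whose rows span $\mathcal F$, such that $z_2(k)=(F(\sigma)u)(k)$ at all reported times.

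The space $\mathcal F$ may be replaced by any $\mathcal F'$ of dimension at most $n_2$ with the same space of records. To see this, apply a constant invertible row operation to $F$ so that its first rows give a basis of the records and the others have zero record. Replace the first rows by elements of $\mathcal F'$ with the same records. Replace the others by a spanning set of the zero-record filters in $\mathcal F'$, and undo the row operation.

For a row $p=\sum p_it^i$, let $p^{[i]}(\lambda)=\sum_{l=0}^ip_{i-l}\lambda^l$, with $p^{[i]}=0$ for $i<0$. Then $(p^{[i]}(\sigma)u)(k)$ is the coefficient of $t^i$ in $p\mathbf u_k$. The *block* $(p,e)$, of length $e$, consists of $p^{[0]},\dots,p^{[e-1]}$. Its span is invariant under $f\mapsto(f-f(0))/\lambda$, since this map sends $p^{[i]}$ to $p^{[i-1]}$.

In round $r$, the space $\mathcal F$ is spanned by blocks of total length $\nu$. The *active* blocks are the rows of $Q_r$, with lengths $\delta^r$. The others are *retired*, and initially there are none. On passing to round $r+1$, replace the active blocks by the rows of $N_rQ_r$ and $\tilde N_rQ_r$, with lengths $\epsilon$ and $\tilde\epsilon$, and retire the latter.

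At that moment all reported times satisfy $k\le rd-3D$. By (11), the old blocks record the coefficients of $\xi_r(k)$, and the new ones record those of $N_r\xi_r(k)$ and $\tilde N_r\xi_r(k)$. By item 2 of Lemma 8, the space of records is unchanged, so the replacement is allowed.

If $\nu=3D$, we also keep the retired blocks merged into one. To *merge* $(p',e')$ into $(p,e)$ means to replace both by $(p'+t^{e'}p,\ e'+e)$. Since $(p'+t^{e'}p)^{[i]}=p'^{[i]}+p^{[i-e']}$, the records are preserved whenever $p'^{[i]}$ has zero record for $e'\le i<e'+e$. By (11), this holds for a newly retired block, because $e'+e\le3D$.

After the last report, advance to round $\bar r$. Now (11) holds modulo $t^s$ at all reported times. So for every active block $(p,e)$, the filters $p^{[i]}$ with $e\le i<s$ have zero record. If $\nu=3D$, merge the active blocks one by one into the retired block, lengthening the last of them beforehand so that the total length is $s$. Otherwise $\nu=n_2-s$, and we lengthen one active block to $s$.

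In both cases the space of records is unchanged and $\dim\mathcal F\le n_2$. Since active rows have nonzero constant terms, $\mathcal F$ contains a filter of degree $s-1$. Since $3D<s$, an active block has been strictly lengthened, so $\mathcal F$ also contains a nonzero filter $f_0$ with zero record.

Finally, consider the filters $p^{[i]}$, $0\le i<3D$, of the rows $p$ of $Q_{\bar r}$. There are at least $n$ of them, and they are independent because $Q_{\bar r}(0)$ has full row rank. Adjoin them one at a time, in order of increasing $i$, until $\dim\mathcal F=n_2$. This preserves both the space of records and the invariance of $\mathcal F$.

The final $F$ has linearly independent rows, and $(F-F(0))/\lambda=RF$ for some matrix $R$. Thus $F=-\sum_i\lambda^iR^iB_2$ with $B_2=-F(0)$. Independence of the rows shows that $(R,B_2)$ is controllable, and that $R^sF=0$ implies $R^s=0$. Since $\deg F=s-1$, we have $R^{s-1}\ne0$. This gives the required core. Writing $f_0=aF$, we obtain $az_2(k)=0$ for all $k\le K$, with symbol $f_0\ne0$. Lemma 5 applies. ∎

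The two bounds can now be compared.

**Theorem 3 (Optimal order of the data length).** *For all admissible $(n_1,n_2,m,s)$, with $n=n_1+n_2$,*
$$\tfrac1{100}\,(m+n+n\ln\Lambda)\ \le\ T^*\ \le\ m+10n+4n\ln\Lambda.$$

**Proof.** The upper bound follows from Theorem 1. For $\Lambda\le8$, the lower bound follows from $T^*\ge n+m$.

Let $\Lambda>8$, so that $s\ge9$ and $n\ge10$. In Theorem 2, take $D=\lfloor(s+1)/4\rfloor$. Then $d\ge D$, so the factor in (9) exceeds $1/6$. Next,
$$n-3\le(n_1-1)+(n_2-s)+4D\le\tfrac{10}3\nu,$$
which gives $\nu\ge n/5$. Also, $D+1\ge s/4$ and $\lceil\nu/m\rceil\le2n/\min(m,n)$. Hence
$$T^*\ge\frac n{30}\ln\frac\Lambda8-\frac n{18}-2n.$$
It follows that $n\ln\Lambda\le30T^*+64n\le94T^*$. Adding $n+m\le T^*$ completes the proof. ∎

**Remark 1.** The constants are closer when one subsystem dominates. Suppose that $m\le n$, $\Lambda\to\infty$, and either $n_2=o(n)$ or $n_1+s=o(n)$. Theorem 1 and (9) with $D=\lceil s/\ln\Lambda\rceil$ give
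$$0.59-o(1)\le\frac{T^*}{n\ln\Lambda}\le2.74+o(1).$$
For example, $n_1=1$, $m=n$ and $s=\lceil\sqrt n\rceil$ give $T^*$ of order $n\ln n$, although the excitation order $n_1+s+1$ is far below $n$.

For a large slow subsystem, a simpler argument gives the exact value.

**Theorem 4 (Exact length for large slow subsystems).** *For admissible parameters with $n_1>ms$, we have $T^*=n_1+m(s+1)$.*

**Proof.** For the upper bound, use the proof of Lemma 4 with $J=I_m$ and $k_0=0$.

For the lower bound, fix a controllable fast subsystem and list its coordinates first. Define dependent times and their successors as in Case 1 above. We are free to choose $z_1(k)$ when $k=0$ or when $k-1$ is not dependent.

At such a time, consider the segment $(u(k),\dots,u(k+s-1))$. If it is a linear combination of segments starting earlier, let $z_1(k)$ be the same combination of the earlier states. By induction, the times $k,\dots,k+s-1$ are then dependent. Otherwise, let $z_1(k)$ be the next unused unit vector. The second alternative occurs at most $ms$ times.

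Stop at the first $K_0$ for which $ms$ of the times below $K_0$ are dependent. Suppose that $r\le ms$ unit vectors have been used. The first alternative has occurred at most $m$ times, so at most $r+m-1$ times below $K_0$ are not dependent. The span of the pairs is thus a proper subspace of $\mathbb R^r\times\mathbb R^m$ that projects onto $\mathbb R^r$, and it misses some $(0,v)$. Extend the successor map so that $B_1v=z_1(0)$. Every $z_1(k)$ is then reachable, so we have a core of defect $q=n_1-r\ge1$.

Continue the run up to $K=ms+r+m-1\ge K_0$. The first $K$ pairs have rank less than $r+m$. A nonzero row annihilates them, and its symbol is nonzero by controllability. Lemma 5 excludes the length $K+q=n_1+m(s+1)-1$. ∎

**Remark 2.** As in [7,8], the guarantees considered here hold for every system in the class. The systems in Theorems 2 and 4 depend on the rule. These lower bounds therefore do not apply to randomized rules that are allowed to fail with probability zero.

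## 5. Application to delayed measurements

Calibration samples may reach the experimenter late even when the plant is non-singular. Consider controllable and detectable systems with $E=I_n$, and suppose that $u(k+s)$ may depend only on the states and outputs up to time $k$.

**Corollary 1 (Cost of a measurement delay).** *For $1\le s\le n$, the least length of a deterministic design that is valid for all these systems satisfies the bounds of Theorem 3.*

**Proof.** Lemmas 1–5 hold with $n_1=n$ and no fast part. The count in Theorem 1 uses only $n_1\le n$ and $s\le n$. For the lower bound, use the first paragraph and Case 1 of the proof of Theorem 2, with $\nu=n-1$. If $\Lambda>8$, then $\nu\ge n/5$, and the calculation in Theorem 3 is unchanged. ∎

## 6. Numerical examples

The numbers below are obtained by exact calculation.

**Example 1.** Let $n_1=n_2=m=s=100$. An input that is persistently exciting of order $n_1+s+1$ requires $T\ge20200$, and (1) requires $T\ge10200$. The rule of Theorem 1 has the following worst-case schedule.

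| Stage | $L=2$ | $L=6$ | $L=18$ | $L=54$ | Final |
|---|---|---|---|---|---|
| Bound on $\dim\mathcal P_T$ at the start | 100 | 100 | 33 | 11 | 3 |
| Bound on the number of steps | 301 | 705 | 711 | 747 | 503 |

It gives complete data with $T\le2967$.

**Example 2.** Let $(n_1,n_2,m,s)=(3,1,2,1)$. Theorem 4 gives $T^*=7$, whereas $n+m=6$. To illustrate Lemma 5, take $E=\mathrm{diag}(1,1,0,1)$, $C=[I_3,0]$ and
$$A=\begin{bmatrix}-1&0&0&0\\1&0&0&0\\0&0&1&0\\1&0&0&\theta\end{bmatrix},\qquad B=\begin{bmatrix}1&1\\0&1\\1&0\\-1&0\end{bmatrix},\qquad\theta\in\{\tfrac12,\tfrac13\}.$$
Start from $(x_1,x_2,x_4)=(1,0,0)$ and apply the inputs $(1,0),(0,1),(1,1),(1,0),(0,1)$. Then $x_1(k)=u_1(k)$ for $k\le4$, so $x_4(k)=0$ for $k\le5$. Whatever $u(5)$ and $u(6)$ are, both values of $\theta$ give the same data of length 6. The two systems have no common valid estimator.

## 7. Conclusion

For noise-free data and deterministic experiments, we have determined the worst-case data length for observer design up to absolute constants. The result covers C-controllable, detectable and dual normalizable descriptor systems of known index with at least one slow state. The length is of order $m+n+n\ln\Lambda$, whatever the division into slow and fast states. The requirement (1) can thus be reduced from quadratic order to $n\ln n$ when $m$ and $s$ are proportional to $n$, and it cannot be reduced at all when $n_1>ms$. The sharp constant of the logarithmic term and the effect of noise remain open.
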